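\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator{\MGW}{MGW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\GW}{GW}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\dx}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Penalty Proof of the Multi-marginal Approximation\\
of the Linear Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Beier and Beinert have linked two variants of Gromov--Wasserstein (GW)
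transport: as one weight in a three-marginal GW problem tends to zero, its
solutions accumulate only at optimal plans of the linear GW distance. We give a
simpler proof of their theorem. After a shift and a rescaling, the
three-marginal objectives form a monotone family of penalized linear GW
functionals. A single inequality then yields the feasibility of the limit, its
optimality, and the convergence of the rescaled optimal values. The existence
of optimal GW plans is not used.
\end{abstract}

\section{Introduction}

The Gromov--Wasserstein (GW) distance \cite{Mem11} compares probability measures
on two unrelated metric spaces by searching for a coupling that distorts pairwise
distances as little as possible. This search is a non-convex quadratic problem,
and it is expensive to repeat it for every pair in a large data set.

In \cite{BBSlin}, Beier, Beinert, and Steidl therefore route all comparisons
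through one reference space. The resulting linear GW distance (LGW) is modeled on
linear optimal transport \cite{WSBOR13} and has since been adapted to partial
transport \cite{BKDDK25}. In \cite{BBSmulti}, the same authors introduce
multi-marginal GW transport, which couples several spaces at once and is closely
tied to GW barycenters, see also \cite{BB24}.

The two constructions are connected by a theorem of Beier and Beinert
\cite[Thm~3.4]{BB22}, according to which limits of certain optimal three-marginal
plans are optimal for LGW. Its model is a result of Nenna and Pass
\cite[Thm~12]{NP22} for classical optimal transport, whose proof carries over to
GW and is the shortest earlier one that we know. Both proofs have two stages.
Starting from a competitor built from optimal two-marginal plans, they pass to the
limit once to show that the limit plan is feasible. They then derive a second
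estimate and pass to the limit again to show that it is optimal.

In this paper, we replace the two stages by one monotonicity estimate, which needs
no optimal two-marginal plans to start from. The point is to read the
three-marginal problem as a penalty method for LGW. The devices involved are
classical. Penalty methods go back to Courant \cite{Cou43}, see also \cite{Zan67}.
Freezing the parameter in a monotone family of functionals is a standard step in
$\Gamma$-convergence \cite[Ch.~5]{DM93}. The rescaling is that of
\cite{AB93,Att96}, and Nenna and Pass apply it to the optimal values in
\cite[Prop~13]{NP22}. We invoke no result from these works. Our contribution is
only the shorter route to the theorem.

\section{Linear Gromov--Wasserstein}

This section fixes the notation and records two standard facts about plans, both
of which also underlie the proof in \cite{BB22}.

By an \emph{mm-space} $\bX=(X,d_X,\mu)$ we mean a compact metric space $(X,d_X)$
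with a fully supported measure $\mu\in\p(X)$. Here $\p(X)$ is the set of Borel
probability measures on $X$ with the weak topology. We write $P_\bullet$ for
coordinate projections and $\Pi(\cdot,\dots,\cdot)$ for the set of probability
measures on a product that have the listed marginals. Such a set is weakly closed
because the projections are continuous. For mm-spaces $\bX=(X,d_X,\mu)$ and
$\bY=(Y,d_Y,\nu)$, let
\[
  E_{\bX,\bY}(\gamma)
  \coloneqq \int_{(X\times Y)^2}
  \lvert d_X(x,x')-d_Y(y,y')\rvert^2 \dx\gamma(x,y)\dx\gamma(x',y').
\]
The \emph{GW distance} is given by
$\GW^2(\bX,\bY)\coloneqq\inf_{\Pi(\mu,\nu)}E_{\bX,\bY}$, and $\Pio(\bX,\bY)$ is
the set of plans attaining this infimum.

From now on, fix $\bX$, $\bY$, and a reference mm-space $\bS=(S,d_S,\sigma)$. Put
$Z\coloneqq S\times X\times Y$ and $\Pi\coloneqq\Pi(\sigma,\mu,\nu)$. We call
$\pi\in\p(Z)$ \emph{feasible} if
\[
  (P_{S\times X})_\#\pi\in\Pio(\bS,\bX)
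  \qquad\text{and}\qquad
  (P_{S\times Y})_\#\pi\in\Pio(\bS,\bY).
\]
Feasible plans belong to $\Pi$. The \emph{linear GW distance} is
\begin{equation}\label{eq:LGW}
  \LGW_\bS(\bX,\bY)\coloneqq\inf_{\pi\text{ feasible}}F(\pi)
  \qquad\text{with}\qquad
  F(\pi)\coloneqq E_{\bX,\bY}\bigl((P_{X\times Y})_\#\pi\bigr),
\end{equation}
where $\inf\emptyset=\infty$. This is the normalization of \cite{BB22}; the square
root taken in \cite{BBSlin} does not change the minimizers. The functional $F$ is
non-negative, and it is bounded because $d_X$ and $d_Y$ are.

\begin{lemma}[Gluing, {\cite[Lem~7.6]{Vil03}}]\label{lem:glue}
  For all $\alpha\in\Pi(\sigma,\mu)$ and $\beta\in\Pi(\sigma,\nu)$, there is
  $\pi\in\Pi$ with $(P_{S\times X})_\#\pi=\alpha$ and
  $(P_{S\times Y})_\#\pi=\beta$.
\end{lemma}

\begin{lemma}[Continuity]\label{lem:cont}
  For every $k\in C(Z^2)$, the map
  $Q_k\colon\pi\mapsto\int_{Z^2}k\dx(\pi\otimes\pi)$ is weakly continuous on
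  $\p(Z)$.
\end{lemma}

\begin{proof}
  If $k(z,z')=f(z)\,g(z')$ with $f,g\in C(Z)$, then
  $Q_k(\pi)=\int f\dx\pi\int g\dx\pi$ is continuous. Finite sums of such kernels
  are dense in $C(Z^2)$ by the Stone--Weierstrass theorem, and
  $\lvert Q_k-Q_{k'}\rvert\le\lVert k-k'\rVert_\infty$. Hence every $Q_k$ is a
  uniform limit of continuous functions.
\end{proof}

\section{Multi-marginal Approximation}

We turn to the three-marginal problem of \cite{BB22}. For $\eps>0$ and points
$z=(s,x,y)$ and $z'=(s',x',y')$ of $Z$, its cost is
\[
  c_\eps(z,z')\coloneqq
  \eps\,\lvert d_X(x,x')-d_Y(y,y')\rvert^2
  +\lvert d_S(s,s')-d_X(x,x')\rvert^2
  +\lvert d_S(s,s')-d_Y(y,y')\rvert^2,
\]
and the problem reads
\begin{equation}\label{eq:MGW}
  \MGW_\eps(\bS,\bX,\bY)\coloneqq
  \inf_{\pi\in\Pi}\int_{Z^2}c_\eps\dx(\pi\otimes\pi).
\end{equation}

\begin{theorem}[Beier and Beinert, {\cite[Thm~3.4]{BB22}}]\label{thm:main}
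  For each $\eps>0$, let $\pi_\eps\in\Pi$ attain the infimum in \eqref{eq:MGW}.
  Let $\bar\pi$ be any weak accumulation point of these plans as $\eps\to0$, that
  is, $\pi_{\eps(n)}\weakly\bar\pi$ for some sequence $\eps(n)\to0$. Then $\bar\pi$
  is feasible and $F(\bar\pi)=\LGW_\bS(\bX,\bY)$.
\end{theorem}

\begin{proof}
  On $\Pi$, define $J_\eps\coloneqq F+D/\eps$ with the penalty
  \[
    D(\pi)\coloneqq
    \bigl[E_{\bS,\bX}\bigl((P_{S\times X})_\#\pi\bigr)-\GW^2(\bS,\bX)\bigr]
    +\bigl[E_{\bS,\bY}\bigl((P_{S\times Y})_\#\pi\bigr)-\GW^2(\bS,\bY)\bigr].
  \]
  Both brackets are non-negative, so $D\ge0$, with equality exactly at the feasible
  plans. Gluing two nearly optimal plans by Lemma~\ref{lem:glue} gives
  $\inf_\Pi D=0$. The objective in \eqref{eq:MGW} equals
  $\eps J_\eps+\GW^2(\bS,\bX)+\GW^2(\bS,\bY)$. Thus $\pi_\eps$ minimizes $J_\eps$,
  and $J_\eps$ is continuous by Lemma~\ref{lem:cont}.

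  Let $\ell\coloneqq\sup_{\eps>0}\min_\Pi J_\eps$. We have
  $\ell\le\LGW_\bS(\bX,\bY)$ because $J_\eps=F$ on feasible plans, and
  $\ell\le\sup_\Pi F<\infty$ because $\inf_\Pi D=0$. For $\eps\le\delta$, the
  inequality $D\ge0$ gives $J_\delta(\pi_\eps)\le J_\eps(\pi_\eps)\le\ell$. Since
  $\Pi$ is closed and $J_\delta$ is continuous, it follows that $\bar\pi\in\Pi$ and
  \begin{equation}\label{eq:key}
    F(\bar\pi)+\frac{D(\bar\pi)}{\delta}\le\ell
    \qquad\text{for every }\delta>0.
  \end{equation}
  This forces $D(\bar\pi)=0$. So $\bar\pi$ is feasible, and
  \begin{equation}\label{eq:chain}
    \LGW_\bS(\bX,\bY)\le F(\bar\pi)\le\ell\le\LGW_\bS(\bX,\bY),
  \end{equation}
  where equality must hold throughout.
\end{proof}

\begin{remark}
  The plans $\pi_\eps$ and $\bar\pi$ in Theorem~\ref{thm:main} always exist, since
  $J_\eps$ is continuous and $\Pi$ is closed in the compact metrizable space
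  $\p(Z)$. Moreover, $\min_\Pi J_\eps$ increases to $\ell$ as $\eps\downarrow0$.
  Hence \eqref{eq:chain} also expresses the distance itself as a monotone limit,
  \[
    \LGW_\bS(\bX,\bY)
    =\lim_{\eps\downarrow0}
    \frac{\MGW_\eps(\bS,\bX,\bY)-\GW^2(\bS,\bX)-\GW^2(\bS,\bY)}{\eps}.
  \]
  For classical optimal transport, the corresponding formula is obtained by a
  separate argument in the proof of \cite[Prop~13]{NP22}.
\end{remark}

\end{document}
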